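# Deciding Finite Convergence of the Reformulation-Linearization Technique for Polynomial Programs Is TOWER-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first order at which the Reformulation-Linearization Technique (RLT), applied with all products of bound and constraint factors, gives the exact optimal value of a continuous polynomial program with rational data and finite variable bounds. We construct bilinear programs with $O(h)$ variables and constraints, and coefficients in $\{0,\pm1,\pm2\}$, for which this order is finite but exceeds a tower of $h$ exponentials. Up to the order given by that tower, no finite subdivision into boxes closes the gap exactly. Conversely, whenever the first exact order is finite, it is bounded by a tower of exponentials in the input length whose height is linear in the number of factors. We also prove that deciding whether RLT is exact at some order is TOWER-complete, even for a linear objective and quadratic constraints.

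**Key words.** Reformulation-linearization, polynomial programs, finite convergence, Positivstellensatz, non-elementary complexity.

## 1. Introduction

We consider the polynomial program

$$\text{PP}(\Omega):\quad \nu=\min\{\phi_0(x): x\in K\},\qquad K=\{x\in\mathbb R^n: g_j(x)\ge 0,\ j=1,\dots,m\}.$$

The *factors* $g_j$ are nonconstant polynomials. They include the $2n$ bound factors $x_i-l_i$ and $u_i-x_i$ of a box $\Omega$ with $l_i<u_i$, and an equation contributes two factors. All data are rational, all degrees are at most $\delta$, and $K\neq\emptyset$.

Write $g^\alpha=\prod_j g_j^{\alpha_j}$. For $D\ge\delta$, the RLT relaxation of order $D$ imposes $g^\alpha\ge0$ for every product of degree at most $D$, and then replaces each monomial by a new variable. For $D=\delta$ this is the linear program of Sherali and Tuncbilek (1992) with all the constraints allowed by their Remark 1. By linear programming duality, its value is

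$$\nu_D(\Omega)=\max\{\lambda:\phi_0-\lambda\in S_D\},\qquad S_D=\operatorname{cone}\{g^\alpha:\deg g^\alpha\le D\}. \tag{1}$$

Let $D^*$ be the least $D$ with $\nu_D(\Omega)=\nu$, and put $D^*=\infty$ if there is none. We ask how large a finite $D^*$ can be, and how hard it is to tell whether $D^*$ is finite.

For 0–1 programs, level $n$ of the hierarchy of Sherali and Adams (1990) is always exact. For continuous programs, the theorems of Krivine (1964) and Handelman (1988) give $\nu_D\to\nu$, and Heijmans-Kuryatnikova, Vera and Zuluaga (2026) give degree bounds for a positive tolerance. Convergence need not be finite (Lasserre, 2002). Sherali and Tuncbilek obtain convergence by branching instead. In their example, a few more products make branching unnecessary, and they leave open how the strength of a relaxation should be weighed against its size.

Exactness requires a certificate for a polynomial that has zeros. Castle, Powers and Reznick (2011) characterize such certificates on a simplex. Schweighofer (2005) and Burgdorf, Scheiderer and Schweighofer (2012) give general membership criteria, but these do not bound $D^*$ in terms of the input. For the semidefinite hierarchy, finite convergence is generic under the Archimedean condition (Nie, 2014) and is NP-hard to recognize (Vargas, 2024). Its order can be unbounded along a parametric family (see Henrion and Safey El Din, 2026). If squares and denominators are both allowed, a tower of five exponentials bounds the degree of a certificate (Lombardi, Perrucci and Roy, 2020).

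We show that no tower of fixed height suffices for RLT, and we determine the height up to a constant factor. Put $\exp_0(t)=t$, $\exp_{h+1}(t)=2^{\exp_h(t)}$ and $\operatorname{tow}(h)=\exp_h(1)$. Let $s$ be the input length, with exponents written in unary.

* There are bilinear programs with $m=O(h)$ and $\operatorname{tow}(h)<D^*<\infty$. At orders up to $\operatorname{tow}(h)$, no finite subdivision into boxes proves their exact optimal value (Theorem 1).
* There is an absolute constant $c$ such that $D^*<\infty$ implies $D^*\le\exp_{cm}(s)$ (Theorem 2).
* Deciding whether $D^*<\infty$ is complete for the class TOWER of Schmitz (2016) (Theorem 3).

Thus, although $\nu$ can be computed in exponential time, no algorithm decides in time $\exp_h(s)$, for any fixed $h$, whether RLT will ever reach it.

The lower bound borrows the polynomial encoding of counters and the weak computation of large numbers from Mayr and Meyer (1981, 1982). Its nested counter tests follow the pattern of Lipton (1976), Lazić and Schmitz (2015) and Czerwiński *et al.* (2021). The new element is a system of six bilinear constraints that turns a degree threshold $N$ into a threshold $2^N$, and that products with upper bound factors cannot bypass. The upper bound rests on a quantitative version of a theorem of Einsiedler, Mouat and Tuncel (2003), combined with an induction in the style of Rackoff (1978).

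Section 2 gives the construction. Section 3 proves the upper bound and the completeness result. Section 4 shows the basic mechanism in three variables, and Section 5 discusses the scope of the results.

## 2. Bilinear Programs That Require a Tower Order

In this section the variables are divided into *counters* $x$ and *states* $w$, all ranging over $[0,1]$. The objective is $-w_0$. Every constraint is an equation $b=0$ or an inequality $b\ge0$, where $b$ is a linear form in the states whose coefficients are polynomials in the counters. The bounds $w_i\ge0$ are counted among these inequalities. The origin is feasible.

A *configuration* is a monomial $x^\alpha w_i$, and $\alpha(a)$ denotes the exponent of the counter $a$. A *row* is a product $x^\alpha b$. Write $A\preceq B$ if $B-A$ is a linear combination of rows in which the inequality rows have nonnegative weights. Write $A\equiv B$ if $B-A$ is a linear combination of equation rows. If $w_0\preceq0$, then $\nu=0$ and $D^*<\infty$ by (1).

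A general RLT certificate may also use upper bound factors. The first lemma isolates all that we need to know about it.

**LEMMA 1.** *Let $\Omega'=\prod_i[0,u_i']$ with all $u_i'>0$, and suppose that $\nu_D(\Omega')\ge0$. Then there is an identity*

$$\sum_{\alpha,b}\lambda_{\alpha,b}\,x^\alpha b=0 \tag{2}$$

*among rows of degree at most $D$, with the following properties.*

(i) *The row $w_0$ has positive weight.*

(ii) *If an inequality row $x^\alpha b$ has negative weight, then $x^\beta b$ has positive weight for some proper divisor $x^\beta$ of $x^\alpha$.*

*The same conclusion holds if the constraint $-w_0^2\ge0$ is added to the program.*

*Proof.* Since the origin is feasible, $\nu_D(\Omega')=0$, and so $-w_0\in S_D$. In such a representation, set $w=0$ and take $x$ in the interior of its box. This shows that every product that occurs has a factor vanishing at $w=0$.

Now keep the part that is linear in $w$. It reads $w_0+\sum_b\sigma_b(x)b=0$, and products containing $-w_0^2$ contribute nothing. For an inequality $b$, the multiplier $\sigma_b$ is a positive combination of terms $x^\beta(u'-x)^\gamma$. Every monomial of $\sigma_b$ is divisible by some $x^\beta$ for which $\beta$ is minimal among these terms. The coefficient of such an $x^\beta$ is positive. This proves (ii), and absorbing the leading $w_0$ into the sum gives (i). □

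Given (2), we call an inequality row *used* if its weight is nonzero.

We next construct *guards*, which are states that can be proved to vanish only after multiplication by a high power of a counter. Fix $h\ge1$ and put $T_j=\operatorname{tow}(j)$. For $0\le j<h$, level $j$ has the counters $C_j=\{p_j,q_j\}$. Level $h$ has a set $C_h$ of one or two counters, chosen later. Each level $j\ge1$ also has an auxiliary counter $r_j$. Exponents of the nonexistent counter $r_0$ are read as zero.

For $a\in C_0$, introduce a state $G_a$ and the equation $aG_a=0$. For $j\ge1$ and $a\in C_j$, introduce states $G_a,V_a,U_a$. With $p=p_{j-1}$, $q=q_{j-1}$ and $r=r_j$, impose

$$(a-r)G_a=aV_a,\qquad (a-r)V_a=0,\qquad (p-q)V_a=0,\qquad (2p-q)U_a=0, \tag{3}$$

$$U_a\le V_a+G_p,\qquad 2G_a+V_a\le 2U_a+G_q. \tag{4}$$

The states $V_a,U_a$ will occur in no other constraints except their bounds. Every other occurrence of $G_a$ in a form $b$ will be in an inequality, with coefficient $+1$.

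**LEMMA 2.** *For $a\in C_j$ we have $a^{T_j}\big(\prod_{i<j}q_i^{T_i}\big)G_a\preceq0$.*

*Proof.* This is immediate for $j=0$. For $j\ge1$, put $N=T_{j-1}$, $M=T_j=2^N$ and $z=a^M\prod_{i<j-1}q_i^{T_i}$, and drop the subscript $a$. By induction, $zp^NG_p\preceq0$ and $zq^NG_q\preceq0$. Hence (3) and (4) give

$$zq^N(2G+V)\preceq 2zq^NU\equiv 2Mzp^NU\preceq 2Mzp^NV\equiv 2Mzq^NV. \tag{5}$$

On the other hand,

$$a^MG-r^MG=\sum_{i=1}^M a^{i-1}r^{M-i}(a-r)G\equiv Ma^MV,$$

so $Mzq^NV\preceq zq^NG$. Substituting this in (5) gives $zq^NV\preceq0$. Then (5) gives $zq^NG\preceq0$. □

The next lemma shows that the threshold $T_j$ cannot be lowered, provided the lower levels do not exceed their own thresholds.

**LEMMA 3.** *Consider an identity* (2) *with property* (ii). *Let $a\in C_j$, and suppose that*

$$\alpha(a)+\alpha(r_j)<T_j,\qquad \alpha(r_i)=0\ \text{ and }\ \alpha(p_i)+\alpha(q_i)\le T_i\quad\text{for all } i<j. \tag{6}$$

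*Then no used row contains $x^\alpha G_a$ or, if $j\ge1$, $x^\alpha V_a$ or $x^\alpha U_a$.*

*Proof.* We use induction on $j$, and for fixed $j$ on $|\alpha|$. Note that (6) passes to divisors of $x^\alpha$.

For $j=0$, let $\mathcal B=\{\alpha\}$, and let $L$ be the linear functional that extracts the coefficient of $x^\alpha G_a$. It vanishes on equation rows because $\alpha(a)=0$. It is positive on every inequality row containing $x^\alpha G_a$.

For $j\ge1$, keep the notation of Lemma 2. Let $\mathcal B$ consist of the exponents obtained from $\alpha$ by moving units between $a$ and $r$, and between $p$ and $q$. All of them satisfy (6). For $\beta\in\mathcal B$ define

$$L(x^\beta V)=1,\qquad L(x^\beta G)=\beta(a)+\tfrac14,\qquad L(x^\beta U)=\Big(1-\frac1{8M}\Big)2^{\beta(q)},$$

and let $L$ vanish on all other configurations. Substitution in (3) shows that $L$ vanishes on every equation row.

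An inequality row that meets the support of $L$ has the form $x^\beta b$ with $\beta\in\mathcal B$. We check that $L$ is positive on it if it is used. Only the two inequalities (4) need attention.

* Let $b=V+G_p-U$. By induction on $j$, the row is unused unless $\beta(p)=N$. In that case $\beta(q)=0$, and $L(x^\beta b)=1/(8M)$.
* Let $b=2U+G_q-2G-V$. The row is unused unless $\beta(q)=N$. In that case $L(x^\beta b)=2M-2\beta(a)-\frac74\ge\frac14$, since $\beta(a)\le M-1$.

For every $j$, a used row $x^\beta b$ meeting the support of $L$ has positive weight. Otherwise (ii) would give a used row $x^{\beta'}b$ with $x^{\beta'}$ a proper divisor of $x^\beta$, contrary to the induction on $|\alpha|$. Applying $L$ to (2) therefore expresses zero as a sum with one positive term for each such row. Hence there are no such rows. □

The guards are driven by a *machine*. This is a finite directed graph without self-loops on a further set of states, including an initial state $w_0$ and a final state $w_F$. We impose $w_F\le0$. Each arc from $w$ to $w'$ carries an instruction and contributes one inequality.

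| Instruction | Meaning | Inequality |
|---|---|---|
| skip | do nothing | $w\le w'$ |
| $a^+$ | increase counter $a$ by one | $w\le aw'$ |
| $a^-$ | decrease $a$ by one; allowed if $\alpha(a)\ge1$ | $aw\le w'$ |
| test$(a)$, $a\in C_h$ | allowed if $\alpha(a)\ge T_h$ | $w\le w'+G_a$ |

A *run* starts at $w_0$ with all counter values zero and follows allowed arcs. Being at $w$ with counter values $\alpha$ is identified with the configuration $x^\alpha w$. The machine is *proper* if it has no infinite run, never changes any $p_j$ or $r_j$, and always keeps $\alpha(q_j)\le T_j$ for $j<h$.

**LEMMA 4.** *Consider the program formed by the guards and a proper machine.*

(a) *If some run reaches $w_F$ and has $\alpha(q_j)=T_j$ for all $j<h$ at each of its tests, then $w_0\preceq0$.*

(b) *If an identity as in Lemma* 1 *exists, then some run reaches $w_F$. If every such run executes a test, then also $D>T_h$.*

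*Proof.* For (a), consecutive configurations of the run are related by $\preceq$, where Lemma 2 removes the guard at each test. The last configuration is a multiple of $w_F\preceq0$.

For (b), call a configuration *live* if it has a positive coefficient in a used row. We build a run in which every configuration is divisible by a live one. By (i), $w_0$ is live.

Suppose that the run has reached $x^\alpha w$ with $w\ne w_F$, and let $x^\beta w$ be a minimal live divisor. By (ii) and minimality, every used row in which $x^\beta w$ has a positive coefficient has positive weight. No equation involves $w$, and the total coefficient of $x^\beta w$ in (2) is zero. Hence $x^\beta w$ has a negative coefficient in some used row. This row belongs to an arc leaving $w$, and the configurations on its right-hand side are live.

If the instruction is $a^-$, then $\alpha(a)\ge\beta(a)\ge1$. If it is test$(a)$, then a used row contains $x^\beta G_a$. Properness and Lemma 3 then give $\alpha(a)\ge\beta(a)\ge T_h$, and the degree of the row gives $D>T_h$. In every case the arc is allowed at $x^\alpha w$ and leads to a multiple of a live configuration. Since runs are finite, we reach $w_F$. □

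It remains to load the counters. The following *loader* uses new counters $c_j,y_j,z_j$. A starred bracket may be repeated any number of times, and its choices are implemented by skip arcs. The loader first executes $q_0^+\,c_0^+$. Then, for $j=1,\dots,h$ in turn, it executes

$$y_j^+\ \ \Big[\,c_{j-1}^-\ [\,y_j^-\,z_j^+\,z_j^+\,]^*\ [\,z_j^-\,y_j^+\,]^*\,\Big]^*\ \ [\,y_j^-\,c_j^+\,q_j^+\,]^*. \tag{7}$$

For $j=h$, the instruction $q_j^+$ is replaced by an increment of each counter in $C_h$.

The loader has $O(h)$ arcs and no infinite run. Each pass through the large bracket at most doubles the sum of the values of $y_j$ and $z_j$, and exact doubling is possible in every pass. By induction on $j$, the last bracket is executed at most $T_j$ times. There is a run that attains all these bounds.

**THEOREM 1 (Lower Bound).** *For every $h\ge1$ there is a problem* PP$(\Omega)$ *on a unit box, with $O(h)$ variables and constraints, a linear objective, and bilinear constraints with coefficients in $\{0,\pm1,\pm2\}$, such that*

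$$\operatorname{tow}(h)<D^*<\infty.$$

*Moreover, if $2\le D\le\operatorname{tow}(h)$, then every finite family of subboxes covering $\Omega$ has a member $\Omega'$ with $\nu_D(\Omega')<\nu$.*

*Proof.* Take $C_h=\{a\}$. Let the machine execute the loader, then test$(a)$, and then stop at $w_F$. It is proper. Lemma 4(a) gives $\nu=0$ and $D^*<\infty$.

In a finite cover of $\Omega$ by closed subboxes, the full-dimensional members already cover $\Omega$. One of them contains the origin and so has the form $\Omega'=\prod_i[0,u_i']$ with all $u_i'>0$. By Lemmas 1 and 4(b), $\nu_D(\Omega')\ge0$ implies $D>T_h$. The cover $\{\Omega\}$ gives the bound on $D^*$. □

**REMARK 1.** *Branching Cannot Replace Order.* Consider a branch and bound method that splits boxes, bounds them by RLT relaxations of order at most $\operatorname{tow}(h)$, and fathoms with zero tolerance. On these programs it never terminates, whatever its branching rule. At a sufficiently high order, the root bound is already exact.

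## 3. A Matching Upper Bound and the Complexity of Exactness

Sizes are bit lengths, with exponents in unary. A quantity derived from given data is *elementary* if it is at most $\exp_c$ of the size of those data, for an absolute constant $c$. We use three standard facts.

**(E1)** Over polynomial and Laurent polynomial rings over $\mathbb Q$, syzygy modules, intersections and elimination ideals have generators of elementary size. Membership in a submodule is witnessed by coefficients of elementary size. A homogeneous ideal has a universal Gröbner basis of elementary size, whose initial forms generate the initial ideal for every real weight vector (Hermann, 1926; Dubé, 1990; Sturmfels, 1996, Chapter 1).

**(E2)** Real quantifier elimination takes elementary time (Basu, Pollack and Roy, 2006). In particular, a first-order condition with rational coefficients that holds for all large $A$ holds for an elementary integer $A$.

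**(E3)** Suppose that a form $F(t)$ of degree $e$ has coefficients of absolute value at most $A$ and is at least $\lambda>0$ on the standard simplex. Then $(\sum_it_i)^NF$ has positive coefficients for $N>e^2A/\lambda$ (Powers and Reznick, 2001).

A Laurent polynomial is called *positive* if it is nonzero and has nonnegative coefficients. A vector is positive if all its entries are. The next lemma makes theorems of Krivine (1964) and Handelman (1985) effective, by the method of Schweighofer (2002).

**LEMMA 5.** (a) *If $f\in\mathbb Q[x]$ and $f>0$ on $K$, then $f\in S_D$ for an elementary $D$.*

(b) *Let $\mathcal A\subset\mathbb Z^k$ be finite and nonempty, and put $\bar P=\sum_{a\in\mathcal A}y^a$. Let $P$ have rational coefficients and exponents in $\mathcal A$, with $\inf_{y>0}P/\bar P>0$. Then $\bar P^NP$ is positive for an elementary $N$.*

*Proof.* Suppose that $F(t)>0$ at all common zeros of polynomials $\beta_1,\beta_2,\dots$ in the standard simplex. By compactness and (E2), $F+A\sum_i\beta_i^2\ge1/A$ on the simplex for an elementary $A$. Homogenize with $\sum_it_i$ and apply (E3). Modulo the $\beta_i$ and $\sum_it_i-1$, the polynomial $F$ then equals a polynomial of elementary size with nonnegative coefficients.

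For (a), note that the products of $\delta$ bound factors span the polynomials of degree at most $\delta$. Expanding $(\sum_i[(x_i-l_i)+(u_i-x_i)])^\delta$ writes a positive constant as a strictly positive combination of all of them. Hence $g_0=A'-\sum_{j\ge1}g_j$ lies in $S_\delta$ for an elementary $A'>0$. Put $t_j=g_j/A'$ for $0\le j\le m$. The lower bound factors express $x$ as an affine function $x(t)$. Apply the first paragraph to $F=f(x(t))$ and $\beta_j=A't_j-g_j(x(t))$.

For (b), put $t_a=y^a/\bar P$. The closure of the image of the positive orthant is the zero set, in the simplex, of the homogeneous toric ideal of $\mathcal A$ (Geiger, Meek and Sturmfels, 2006, Theorem 3.2). Apply the first paragraph to generators of that ideal and to the linear form in $t$ that represents $P/\bar P$. Then clear denominators. □

Einsiedler, Mouat and Tuncel (2003) characterized the submodules of Laurent polynomial vectors that contain a positive vector. Dong (2024) gives an extension and a decision procedure. We need a positive vector of elementary size. We adapt their use of initial forms and of gluing by translation, but we run the induction on exponents alone, so that it does not accumulate exponentials.

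For $(\omega,\theta)\in\mathbb R^k\times\mathbb R^r$, a *$d$-wall* is a linear form

$$\omega\cdot a+\theta_i-\theta_j,\qquad a\in\mathbb Z^k,\quad |a|\le d,\quad 1\le i,j\le r,$$

where $|\cdot|$ is the Euclidean norm. A set $H\subseteq\mathbb R^k\times\mathbb R^r$ is *$d$-admissible* if two conditions hold:

* membership in $H$ depends only on the signs of the $d$-walls;
* every fibre $H_\omega=\{\theta:(\omega,\theta)\in H\}$ is topologically closed, and is closed under coordinatewise maxima.

A continuous map $\psi:\mathbb R^k\to\mathbb R^r$ has *slope $B$* if, at every point $\omega$, each $\psi_i(\omega)$ equals $\omega\cdot a$ for some $a\in\mathbb Z^k$ with $|a|\le B$. It is a *section* of $H$ if its graph lies in $H$.

**LEMMA 6.** *If a $d$-admissible set has a section of finite slope, then it has a section whose slope is elementary in $k+r+d$.*

*Proof.* A *$B$-cell* is a maximal subset of $\mathbb R^k$ on which all forms $\omega\cdot a$ with $a\in\mathbb Z^k$, $|a|\le B$, have constant sign. By connectedness, a map of slope $B$ is linear on each $2B$-cell. Therefore

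$$\text{along its graph, the signs of the $d$-walls are constant over each $(2B+d)$-cell.} \tag{8}$$

We construct an integer bound $B(k,d)$, increasing in both arguments, by induction on $k$. The case $k=0$ is trivial. Let $\psi$ be the given section of $H$.

*Step 1: Reduction of dimension.* Fix $\omega\ne0$ and put $\theta=\psi(\omega)$. Regard the walls that are nonnegative at $(\omega,\theta)$ as difference constraints on $\theta$. Shortest paths give a solution $\theta^*_i=\omega\cdot b_i$ with $b_i\in\mathbb Z^k$ and $|b_i|\le rd$. Each wall then has one of three types:

1. it vanishes at both $(\omega,\theta)$ and $(\omega,\theta^*)$;
2. it vanishes only at $(\omega,\theta^*)$;
3. it has the same nonzero sign at both points.

For types 1 and 2, the vector $a+b_i-b_j$ is orthogonal to $\omega$ and has norm at most $d_1=(2r+1)d$. The integer points in the span of these vectors form a lattice of rank $k'<k$. It has a basis of vectors of norm at most $kd_1$. By Cramer's rule, the coordinate vectors of the $a+b_i-b_j$ in this basis have norm at most $d'=(kd_1)^{k+1}$. Let $\pi:\mathbb R^k\to\mathbb R^{k'}$ take inner products with the basis. Since the lattice is saturated, $\pi$ has an integer right inverse.

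Write $\eta\cdot b=(\eta\cdot b_i)_i$, and consider the pairs $(\eta,\zeta)$ such that

$$(\omega,\theta)+\varepsilon(\eta,\ \eta\cdot b+\zeta)\in H\quad\text{for all small }\varepsilon>0. \tag{9}$$

This condition depends only on the walls of type 1, and hence only on $(\pi\eta,\zeta)$. It defines a set $H'\subseteq\mathbb R^{k'}\times\mathbb R^r$. Since $H$ coincides near $(\omega,\theta)$ with a cone having that apex, $H'$ inherits both fibre properties and is $d'$-admissible.

The directional derivative of $\psi$ at $\omega$, less $\eta\cdot b$ and composed with the right inverse of $\pi$, is a section of $H'$ of finite slope. By induction, $H'$ has a section $\psi'$ of slope $B_1=B(k-1,d')$.

*Step 2: A local section.* Choose $\kappa_i\in\{1,\dots,r\}$ with the same order and the same ties as the numbers $\theta_i-\theta_i^*$. Define

$$\chi^\omega(\eta)=\eta\cdot b+\psi'(\pi\eta)+(d'+2B_1+1)\,\|\pi\eta\|_1\,\kappa .$$

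This map has an integer slope bound $B_2$ that is polynomial in $k,r,d',B_1$ and independent of $\omega$. Also $\chi^\omega(\omega)=\theta^*$.

Let $\eta$ be near $\omega$ with $\pi\eta\ne0$. Every wall has the same sign at $(\eta,\chi^\omega(\eta))$ as at the point (9) with $\zeta=\psi'(\pi\eta)$. For type 1 this holds because $\kappa_i=\kappa_j$. For type 2 it holds because the last term of $\chi^\omega$ dominates. For type 3 it holds by continuity. Thus $\chi^\omega(\eta)\in H_\eta$.

If $\eta$ is near $\omega$ and $\pi\eta=0$, the same comparison applies to $\chi^\omega(\eta)+\varepsilon\kappa$ for small $\varepsilon>0$. Since $H_\eta$ is closed, again $\chi^\omega(\eta)\in H_\eta$.

*Step 3: Uniform neighbourhoods.* Put $B_3=2B_2+d$, $Q=3kB_3$ and $\rho=Q^{-k-1}$. For a unit vector $e$, Dirichlet's theorem gives an integer $1\le q\le Q^k$ and $p\in\mathbb Z^k$ with $\|qe-p\|_\infty\le1/Q$. Necessarily $p\neq0$.

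If $|\eta-e|\le\rho$ and $a\in\mathbb Z^k$ has $|a|\le B_3$, then $|(q\eta-p)\cdot a|<1$. So $\eta\cdot a$ has the sign of $p\cdot a$ whenever the latter is nonzero. Consequently $\eta$ and $p+\varepsilon\eta$ lie in the same $B_3$-cell for $\varepsilon>0$. By (8) and Step 2, $\chi^p(\eta)\in H_\eta$ throughout the ball of radius $\rho$ about $e$.

*Step 4: Gluing.* Let $R=\lceil2(\sqrt k+2B_2)/\rho^2\rceil$. For $z\in\mathbb Z^k$ with $0<|z|\le R$, let $\chi_z$ be the map supplied by Step 3 for $e=z/|z|$. Put

$$\Psi_i(\eta)=\max_z\{\eta\cdot z+(\chi_z)_i(\eta)\}.$$

For a unit vector $\eta$, some $z$ has $\eta\cdot z\ge R-\sqrt k$. Any $z$ attaining one of the maxima therefore has $\eta\cdot z\ge R-\sqrt k-2B_2$, which implies $\big|\eta-z/|z|\big|\le\rho$. The fibre $H_\eta$ is closed under maxima and under adding a common constant to all coordinates. Hence $\Psi(\eta)\in H_\eta$.

By homogeneity and $\Psi(0)=\psi(0)=0$, the map $\Psi$ is a section of slope $R+B_2$. We have shown that one may take

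$$B(k,d)=\big(2krd'\,B(k-1,d')\big)^{O(k)}.$$

This gives $\log B(k,d)\le(2k)^{O(k)}\log(2rd)$, which is elementary. □

**LEMMA 7.** *Let $\mathcal M\subseteq\mathbb Q[y_1^{\pm1},\dots,y_k^{\pm1}]^r$ be a submodule given by generators. If $\mathcal M$ contains a positive vector, then it contains one of elementary size.*

*Proof.* Give the term $y^a$ in coordinate $i$ the weight $\omega\cdot a-\theta_i$. Let $\operatorname{in}_{\omega,\theta}(f)$ be the part of a vector $f$ of greatest weight.

There is a set $\Gamma\subset\mathcal M\setminus\{0\}$ of elementary size such that, for all $(\omega,\theta)$ and $f\in\mathcal M$, the vector $\operatorname{in}_{\omega,\theta}(f)$ lies in the module generated by the $\operatorname{in}_{\omega,\theta}(\gamma)$, $\gamma\in\Gamma$. To obtain it, clear denominators in the generators, write them as linear forms in new variables $e_1,\dots,e_r$, and homogenize in $y$. Take a bihomogeneous universal Gröbner basis of the resulting ideal, keep the members that are linear in $e$, and dehomogenize.

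*Step 1: An admissible set.* Let $H$ consist of the pairs $(\omega,\theta)$ such that, for every real $y>0$, the span of the vectors $\operatorname{in}_{\omega,\theta}(\gamma)(y)$ meets $\mathbb R^r_{>0}$. Membership depends only on the signs of the $d$-walls, for an elementary $d$. We check the two fibre properties, with $y$ fixed.

Let $\theta,\theta'\in H_\omega$ and $\theta''=\max(\theta,\theta')$. The part of $\operatorname{in}_{\omega,\theta}(\gamma)$ in the coordinates where $\theta''_i=\theta_i$ is either zero or equal to $\operatorname{in}_{\omega,\theta''}(\gamma)$. So the span for $\theta''$ contains a vector that is positive in these coordinates and zero elsewhere. Adding the corresponding vector for $\theta'$ shows that $\theta''\in H_\omega$.

Next let $\theta$ lie in the closure of $H_\omega$. Since $H_\omega$ is a finite union of relatively open polyhedra, there is $\zeta$ with $\theta+\varepsilon\zeta\in H_\omega$ for all small $\varepsilon>0$. Choose real $c_\gamma$ with

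$$z=\sum_\gamma c_\gamma\operatorname{in}_{\omega,\theta+\varepsilon\zeta}(\gamma)(y)>0.$$

Let $\zeta(\gamma)$ be the least $\zeta_i$ among the coordinates occurring in $\operatorname{in}_{\omega,\theta}(\gamma)$. As $\lambda\to\infty$, the $i$th entry of $\sum_\gamma c_\gamma\lambda^{\zeta(\gamma)}\operatorname{in}_{\omega,\theta}(\gamma)(y)$ is $\lambda^{\zeta_i}(z_i+o(1))$. Thus $\theta\in H_\omega$, and $H$ is admissible.

Let $v\in\mathcal M$ be positive, and let $\theta_i(\omega)$ be the maximum of $\omega\cdot a$ over the exponents of $v_i$. Then $\operatorname{in}_{\omega,\theta(\omega)}(v)$ is positive, so $\theta(\cdot)$ is a section of $H$. Lemma 6 supplies a section $\psi$ of elementary slope.

*Step 2: A compact parameter set.* Each $\psi_i$ is a maximum of minima of its linear pieces (Ovchinnikov, 2002). In this expression replace $\omega\cdot a$ by $y^a$, maxima by sums, and minima by reciprocals of sums of reciprocals. We obtain a quotient $Q_i$ of positive Laurent polynomials, of elementary size, such that $\log Q_i(e^\xi)-\psi_i(\xi)$ is bounded on $\mathbb R^k$.

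For the terms $\gamma_{a,i}y^a$ of each $\gamma\in\Gamma$, define

$$\rho_\gamma=\sum_{(a,i)}\frac{y^a}{Q_i},\qquad t_{\gamma,a,i}(y)=\frac{y^a}{Q_i\rho_\gamma},\qquad \ell_\gamma(t)=\Big(\sum_a\gamma_{a,i}\,t_{\gamma,a,i}\Big)_{i=1}^r .$$

Let $X\subseteq[0,1]^J$ be the closure of $\{t(y):y>0\}$, where $J$ is the number of triples $(\gamma,a,i)$. We claim that the span of the $\ell_\gamma(t^*)$ meets $\mathbb R^r_{>0}$ for every $t^*\in X$.

Write $t^*=\lim_N t(e^{\xi_N})$. After passing to a subsequence, we may assume the following.

* All $\xi_N$ lie in one closed polyhedral cone on which $\psi$ is linear and no wall takes both strict signs along the graph of $\psi$.
* In terms of generators $\omega_l$ of the cone, $\xi_N=\sum_l\lambda_{N,l}\,\omega_l$, and each sequence $\lambda_{N,l}\ge0$ converges or tends to infinity.
* Each ratio $e^{\psi_i(\xi_N)}/Q_i(e^{\xi_N})$ tends to a limit $\kappa_i>0$.

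Let $\omega$ be the sum of the generators whose coefficients diverge, and let $\xi$ be the limit of the remaining part of $\xi_N$. Each $\gamma$ has a term whose weight is greatest throughout the cone. The difference between its weight and that of another term stays bounded exactly when the other term belongs to $\operatorname{in}_{\omega,\psi(\omega)}(\gamma)$. Hence $\ell_\gamma(t^*)$ is a positive multiple of

$$\operatorname{diag}\big(\kappa_ie^{-\psi_i(\xi)}\big)\operatorname{in}_{\omega,\psi(\omega)}(\gamma)(e^\xi).$$

The claim follows from $(\omega,\psi(\omega))\in H$.

*Step 3: Polynomial coefficients.* By compactness and (E2), there is an elementary $A$ such that the system

$$\sum_\gamma c_\gamma\ell_\gamma(t)\ge(1,\dots,1),\qquad |c_\gamma|\le A,$$

is solvable at every $t$ within distance $1/A$ of $X$. On a grid of mesh $1/N$ in $[0,1]^J$, choose a basic solution $c(z)$ at each such grid point $z$, and put $c(z)=0$ at the others.

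Let $\tilde c(t)=\sum_zc(z)B_z(t)$, where the $B_z$ are the tensor Bernstein polynomials of degree $N$. They are nonnegative on the cube, sum to one, and satisfy $\sum_zB_z(t)|z-t|^2\le J/(4N)$. Since the $\ell_\gamma$ are linear, an elementary $N$ ensures that every entry of $F(t)=\sum_\gamma\tilde c_\gamma(t)\ell_\gamma(t)$ is at least $1/2$ on $X$.

The vector $f=\sum_\gamma\tilde c_\gamma(t(y))\,\gamma/\rho_\gamma$ has entries $f_i=Q_iF_i(t(y))$. For fixed $\gamma$, the $t_{\gamma,a,i}$ can be written as positive Laurent polynomials divided by their sum. Therefore $F_i(t(y))=P_i/P$, where $P$ is positive and contains every exponent of $P_i$. Since $P_i\ge P/2$ for $y>0$, Lemma 5(b) makes each $P_i$ a quotient of positive Laurent polynomials of elementary size.

All denominators that have appeared are positive. Multiplying $f$ by their product gives the required vector in $\mathcal M$. □

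Lemma 7 allows multiplication by arbitrary monomials, so it does not control terms of low degree. We regain that control one variable at a time. This is the only source of unbounded height in the argument.

**LEMMA 8.** *Let $\mathcal N\subseteq\mathbb Q[y_1,\dots,y_m]^r$ be a submodule with a description of size $s$, and let $\mathcal N_+$ be the set of its members with nonnegative coefficients. There is $v\in\mathcal N_+$, of size at most $\exp_{c(m+1)}(s)$, such that every monomial of every member of $\mathcal N_+$ is divisible by a monomial of $v$ in the same coordinate. Here $c$ is an absolute constant.*

*Proof.* For $Z\subseteq\{1,\dots,m\}$, regard vectors as polynomials in the variables $y_Z$, with coefficients in $\Lambda=\mathbb Q[y_j^{\pm1}:j\notin Z]$. Their supports are then sets of *positions* $(a,i)\in\mathbb N^Z\times\{1,\dots,r\}$, ordered componentwise in $a$ for fixed $i$.

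Let $E_Z$ be the union of the supports of the members of $\mathcal N_+$. It is upward closed. By induction on $|Z|$ we construct $v_Z\in\mathcal N_+$, of size at most $\exp_{c(|Z|+1)}(s)$, whose support has upward closure $E_Z$. The case $|Z|=m$ is the lemma.

Put $v'=\sum_{j\in Z}v_{Z\setminus\{j\}}$, so that $v'=0$ if $Z=\emptyset$. Let $d\ge1$ bound the degree of $v'$, and let $E'\subseteq E_Z$ be the upward closure of its support.

Suppose that $(a,i)\in E_Z$ and $a_j\ge d$ for some $j\in Z$. In coordinate $i$, the vector $v_{Z\setminus\{j\}}$ has a monomial whose exponents on $Z\setminus\{j\}$ are at most those of $a$. Its exponent of $y_j$ is at most $d\le a_j$. Hence $(a,i)\in E'$, and we have shown that

$$E_Z\subseteq E'\cup\big(\{0,\dots,d-1\}^Z\times\{1,\dots,r\}\big). \tag{10}$$

Let $\bar E$ be the largest upward closed subset of the right-hand side of (10). Put $F=\bar E\setminus E'$ and $T=E_Z\setminus E'\subseteq F$. If $T=\emptyset$, take $v_Z=v'$.

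Otherwise let $W$ consist of the members of $\mathcal N$ supported in $\bar E$. This is the intersection of $\mathcal N$ with a monomial submodule, and it contains $\mathcal N_+$. Its restrictions to $F$ generate a submodule of $\Lambda^F$. That submodule is generated by the restrictions of $y_Z^aw$, where $w$ runs over generators of $W$ and $a\in\{0,\dots,d-1\}^Z$. Its members that vanish outside $T$ form a module $\mathcal M\subseteq\Lambda^T$. By (E1), $\mathcal M$ has generators of size elementary in $s$ and the size of $v'$.

A suitable sum of members of $\mathcal N_+$ restricts to a positive vector of $\mathcal M$. Lemma 7 gives a positive vector of elementary size. After multiplication by a monomial of $\Lambda$, it lifts to some $w\in W$ of elementary size. Thus $w$ is positive on $T$, and all its negative terms lie in $E'$.

Multiply $w$ by $\prod_{j\notin Z}y_j^d$. Each negative term is now divisible by a monomial of $v'$ in the same coordinate, so it can be cancelled by adding a positive monomial multiple of $v'$. Do this for every negative term, and add $v'$. The result lies in $\mathcal N_+$, and its support contains $T$ and the support of $v'$. It serves as $v_Z$. Its size is elementary in $s$ and the size of $v'$, which completes the induction. □

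The last step below, which writes $\phi_0-\nu$ as a combination of products with strictly positive polynomial coefficients, is in the spirit of Schweighofer (2005) and Burgdorf, Scheiderer and Schweighofer (2012).

**THEOREM 2 (Upper Bound).** *There is an absolute constant $c$ such that every problem* PP$(\Omega)$ *with $m$ factors, input length $s$ and $D^*<\infty$ satisfies $D^*\le\exp_{cm}(s)$.*

*Proof.* As the value of a rational linear program, $\nu$ is rational. By (E2) it is a root of a nonzero integer polynomial of elementary size, so its own size is elementary.

Put $f=\phi_0-\nu$ and

$$\mathcal N=\{(\tau,\sigma)\in\mathbb Q[y_1,\dots,y_m]^2:\ \tau(g)=\sigma(g)f\}.$$

Let $x(y)$ express $x$ through the lower bound factors. Then $\mathcal N$ is generated by $(f(x(y)),1)$ and the vectors $(y_j-g_j(x(y)),0)$.

By (1), $\mathcal N_+$ contains some $(\tau_0,1)$. Let $(\tau,\sigma)$ be the vector supplied by Lemma 8. Its size is at most $\exp_{O(m)}(s)$, and in the rest of the proof "elementary" refers to this size. We have $\sigma(0)>0$, and every monomial of $\tau_0$ is divisible by a monomial of $\tau=\sum_{\alpha\in I}\tau_\alpha y^\alpha$, where all $\tau_\alpha>0$.

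It follows that $f=\tau_0(g)$ lies in the ideal generated by the $g^\alpha$, $\alpha\in I$. By (E1),

$$f=\sum_{\alpha\in I}f_\alpha g^\alpha$$

with polynomials $f_\alpha$ of elementary size.

Scale $(\tau,\sigma)$ so that $0<\sigma(0)\le\sigma(g)\le1$ on $K$, and put $e=1-\sigma(g)$. Since $(1-e)f=\tau(g)$, for every $N\ge1$ we have

$$f=\sum_{\alpha\in I}\Big[\tau_\alpha(1+e+\dots+e^{N-1})+e^Nf_\alpha\Big]g^\alpha. \tag{11}$$

On $K$, each bracket is at least $\tau_\alpha-(1-\sigma(0))^N\max_K|f_\alpha|$. For an elementary $N$, all the brackets are therefore strictly positive on $K$. Applying Lemma 5(a) to them shows that $f\in S_D$ for some $D\le\exp_{O(m)}(s)$. □

**REMARK 2.** *The Height Is Sharp.* Consider programs on a unit box with degree at most two, coefficients in $\{0,\pm1,\pm2\}$ and at most $m$ factors. By Theorems 1 and 2, the largest finite value of $D^*$ among them is $\operatorname{tow}(\Theta(m))$.

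The class TOWER consists of the problems decidable in time $\operatorname{tow}(E(s))$ for some elementary function $E$. Completeness refers to reductions computable in elementary time. No TOWER-complete problem can be decided in elementary time (Schmitz, 2016).

**THEOREM 3 (Complexity of Exactness).** *Deciding whether a given problem* PP$(\Omega)$ *has $D^*<\infty$ is* TOWER*-complete. Hardness holds for programs on a unit box with a linear objective, quadratic constraints, coefficients in $\{0,\pm1,\pm2\}$ and known optimal value $0$.*

*Proof.* For membership, compute $\nu$ by (E2) and compare it with the value of the relaxation of order $\exp_{cm}(s)$.

For hardness, we reduce from the following question. Given a deterministic two-counter automaton and $h$ in unary, does the automaton halt within $\operatorname{tow}(h)$ steps when started with zero counters? This question is TOWER-hard, because such automata simulate Turing machines with elementary overhead (Minsky, 1967; Schmitz, 2016).

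Give each of its counters $k_i$ a complement $\bar k_i$, and take $C_h=\{\bar k_1,\bar k_2\}$. Our machine first executes the loader. This leaves a common value $T\le T_h$ in $\bar k_1$, $\bar k_2$ and $c_h$. Each step of the automaton is then simulated by $c_h^-$ followed by:

* $\bar k_i^-\,k_i^+$ for an increment;
* $k_i^-\,\bar k_i^+$ for the nonzero branch of a conditional decrement;
* test$(\bar k_i)$ for the zero branch.

The halting state is $w_F$. This machine is proper. At every test, the values of $k_i$ and $\bar k_i$ sum to $T\le T_h$, so the test is allowed only if $k_i$ is zero. Hence a run reaching $w_F$ gives a correct halting computation of at most $T_h$ steps. Conversely, such a computation, preceded by the maximal run of the loader, gives a run as in Lemma 4(a).

Add the constraint $-w_0^2\ge0$, so that $\nu=0$ in either case. By Lemmas 1 and 4, $D^*<\infty$ exactly when the automaton halts within $T_h$ steps. The construction takes polynomial time. □

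## 4. An Illustrative Example

The mechanism of a single guard appears already in three variables. For an integer $M\ge2$, consider

$$\begin{aligned}\text{Minimize }\ &-G\\ \text{subject to }\ &(1-r)G=V,\qquad (1-r)V=0,\qquad G\le(2M-1)V,\\ &0\le r\le2,\qquad 0\le G\le1,\qquad 0\le V\le1.\end{aligned} \tag{12}$$

For a polynomial $P(r)$, the equations give $PV\equiv P(1)V$ and $PG\equiv P(1)G-P'(1)V$, using rows of degree at most $\deg P+1$. Therefore

$$r^MG+(2-r)^M\big[(2M-1)V-G\big]\equiv(G-MV)+\big((M-1)V-G\big)=-V.$$

At order $M+1$ the relaxation thus forces $V=G=0$, and it is exact.

At an order $D\le M$, the linear part of a certificate would express $-G$, modulo the equations, as a nonnegative combination of

$$PG,\qquad PV,\qquad P\big[(2M-1)V-G\big],$$

where $P=r^i(2-r)^j$ and $i+j\le M-1$. Define

$$L(PV)=P(1),\qquad L(PG)=(M-\tfrac12)P(1)-P'(1).$$

This functional vanishes on the equation rows. It is positive on all three kinds of products, because $P(1)=1$ and $|P'(1)|\le M-1$. Since $L(-G)<0$, no certificate exists. Hence $D^*=M+1$.

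In (12), a large coefficient produces a large order. In (3)–(4), the equation $(2p-q)U_a=0$ generates the coefficient $2^N$ from the preceding threshold $N$. This allows the construction to be repeated with coefficients of absolute value at most two.

## 5. Conclusions and Further Considerations

For 0–1 programs, the RLT hierarchy becomes exact at a level no larger than the number of variables. For continuous polynomial programs with bounded variables, we have shown that the worst finite order of exactness is a tower whose height is linear in the number of factors. We have also shown that recognizing finite convergence is TOWER-complete. Consequently, no necessary and sufficient condition for exactness of RLT on this class can be checked in elementary time. This rules out, for example, any criterion that needs only a fixed number of Gröbner basis computations and quantifier eliminations.

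These results concern exact equality of the bound and the optimum. For a tolerance $\varepsilon>0$, Lemma 5(a) gives an order that is elementary in $s$ and $1/\varepsilon$. Our lower bounds use degenerate bilinear equations, and they are proved for linear relaxations without semidefinite cuts. We have not determined the worst finite order when all constraints are linear, or when a constraint qualification holds throughout the feasible set.

## References

Basu, S., R. Pollack, and M.-F. Roy (2006), *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin.

Burgdorf, S., C. Scheiderer, and M. Schweighofer (2012), Pure States, Nonnegative Polynomials and Sums of Squares, *Comment. Math. Helv.* **87**, 113–140.

Castle, M., V. Powers, and B. Reznick (2011), Pólya's Theorem with Zeros, *J. Symbolic Comput.* **46**, 1039–1048.

Czerwiński, W., S. Lasota, R. Lazić, J. Leroux, and F. Mazowiecki (2021), The Reachability Problem for Petri Nets Is Not Elementary, *J. ACM* **68**.

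Dong, R. (2024), Semigroup Algorithmic Problems in Metabelian Groups, *Proceedings of STOC 2024*; arXiv:2304.12893.

Dubé, T.W. (1990), The Structure of Polynomial Ideals and Gröbner Bases, *SIAM J. Comput.* **19**, 750–773.

Einsiedler, M., R. Mouat, and S. Tuncel (2003), When Does a Submodule of $(\mathbb R[x_1,\dots,x_k])^n$ Contain a Positive Element?, *Monatsh. Math.* **140**, 267–283.

Geiger, D., C. Meek, and B. Sturmfels (2006), On the Toric Algebra of Graphical Models, *Ann. Statist.* **34**, 1463–1492.

Handelman, D. (1985), Positive Polynomials and Product Type Actions of Compact Groups, *Mem. Amer. Math. Soc.*, no. 320.

Handelman, D. (1988), Representing Polynomials by Positive Linear Functions on Compact Convex Polyhedra, *Pacific J. Math.* **132**, 35–62.

Heijmans-Kuryatnikova, O., J.C. Vera, and L.F. Zuluaga (2026), Degree Bounds for Positivstellensätze of General Semialgebraic Sets, arXiv:2605.15821.

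Henrion, D. and M. Safey El Din (2026), Convergence Rate of the Moment-SOS Hierarchy for Univariate Polynomial Optimization, arXiv:2609.20544.

Hermann, G. (1926), Die Frage der endlich vielen Schritte in der Theorie der Polynomideale, *Math. Ann.* **95**, 736–788.

Krivine, J.-L. (1964), Anneaux préordonnés, *J. Analyse Math.* **12**, 307–326.

Lasserre, J.B. (2002), Semidefinite Programming vs. LP Relaxations for Polynomial Programming, *Math. Oper. Res.* **27**, 347–360.

Lazić, R. and S. Schmitz (2015), Nonelementary Complexities for Branching VASS, MELL, and Extensions, *ACM Trans. Comput. Log.* **16**.

Lipton, R.J. (1976), The Reachability Problem Requires Exponential Space, Technical Report 62, Yale University.

Lombardi, H., D. Perrucci, and M.-F. Roy (2020), An Elementary Recursive Bound for Effective Positivstellensatz and Hilbert's 17th Problem, *Mem. Amer. Math. Soc.*, no. 1277.

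Mayr, E.W. and A.R. Meyer (1981), The Complexity of the Finite Containment Problem for Petri Nets, *J. ACM* **28**, 561–576.

Mayr, E.W. and A.R. Meyer (1982), The Complexity of the Word Problems for Commutative Semigroups and Polynomial Ideals, *Adv. Math.* **46**, 305–329.

Minsky, M. (1967), *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs.

Nie, J. (2014), Optimality Conditions and Finite Convergence of Lasserre's Hierarchy, *Math. Program.* **146**, 97–121.

Ovchinnikov, S. (2002), Max-Min Representation of Piecewise Linear Functions, *Beiträge Algebra Geom.* **43**, 297–302.

Powers, V. and B. Reznick (2001), A New Bound for Pólya's Theorem with Applications to Polynomials Positive on Polyhedra, *J. Pure Appl. Algebra* **164**, 221–229.

Rackoff, C. (1978), The Covering and Boundedness Problems for Vector Addition Systems, *Theoret. Comput. Sci.* **6**, 223–231.

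Schmitz, S. (2016), Complexity Hierarchies beyond Elementary, *ACM Trans. Comput. Theory* **8**.

Schweighofer, M. (2002), An Algorithmic Approach to Schmüdgen's Positivstellensatz, *J. Pure Appl. Algebra* **166**, 307–319.

Schweighofer, M. (2005), Certificates for Nonnegativity of Polynomials with Zeros on Compact Semialgebraic Sets, *Manuscripta Math.* **117**, 407–428.

Sherali, H.D. and W.P. Adams (1990), A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems, *SIAM J. Discrete Math.* **3**, 411–430.

Sherali, H.D. and C.H. Tuncbilek (1992), A Global Optimization Algorithm for Polynomial Programming Problems Using a Reformulation-Linearization Technique, *J. Global Optim.* **2**, 101–112.

Sturmfels, B. (1996), *Gröbner Bases and Convex Polytopes*, American Mathematical Society, Providence.

Vargas, L.F. (2024), On the Hardness of Deciding the Finite Convergence of Lasserre Hierarchies, arXiv:2401.12613.
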